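\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\numberwithin{equation}{section}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}

\newcommand{\ex}{{\mathbf E}}
\newcommand{\rr}{{\mathbb R}}
\newcommand{\cS}{{\mathcal S}}
\newcommand{\e}{\varepsilon}

\title{When Does Optimal Harvesting Need a Relaxed Model?\\ An Exact Criterion and Cantor-Set Examples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stockbridge and Zhu introduced relaxed harvesting policies because, under their hypotheses, a strictly decreasing price leaves no optimal ordinary (strict) policy once the population exceeds the optimal barrier. We determine how far this conclusion extends. The population is a nondegenerate one-dimensional diffusion with continuous coefficients and increasing fundamental solution $\psi$. The price $f$ is continuous and nonincreasing, and $f/\psi'$ has an interior maximum and vanishes at infinity. We prove that an optimal strict policy exists if and only if $f$ is constant on every interval of the harvesting set below the initial population. For strictly decreasing $C^1$ prices, relaxation is therefore needed exactly above the largest maximizer of $f/\psi'$, with no further monotonicity assumption. Continuity of $f'$ cannot be dropped. In the logistic model with growth rate above the discount rate, we construct strictly decreasing prices with bounded derivative for which a continuous strict policy is optimal above the barrier. This policy crosses a Cantor set of positive length while spending no time in it, and part of its harvest is neither a jump, nor a rate, nor a local time. In the same model, optimal strict policies exist for some initial populations above the barrier for a Baire-generic continuous nonincreasing price.

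\medskip
\noindent{\bf Key Words.} Singular stochastic control, relaxed control, chattering, local time, Cantor set.

\medskip
\noindent{\bf AMS subject classification.} 93E20, 60J60, 60J55.
\end{abstract}

\section{Introduction}

We consider a population whose size $X$ and cumulative harvest $Z$ are related by
\begin{equation}\label{sde}
dX(t)=b(X(t))\,dt+\sigma(X(t))\,dW(t)-dZ(t),\qquad X(0-)=x_0>0,\quad Z(0-)=0,
\end{equation}
where $W$ is a standard Brownian motion. The unit price $f$ is a nonincreasing function of the population size. With discount rate $r>0$ and extinction time $\tau$, the revenue and the value are
\begin{equation}\label{value}
J(x_0,Z)=\ex\left[\int_{[0,\tau]}e^{-rs}f(X(s-))\,dZ(s)\right],\qquad V(x_0)=\sup_Z J(x_0,Z).
\end{equation}
The supremum is over \emph{strict} policies, that is, adapted, nondecreasing and right-continuous $Z$. We ask when it is attained. The obstacle is that a lump is sold entirely at the price in force before it is taken, so it pays to split the lump into smaller ones taken in quick succession.

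\citet{Alv} found the value under structural conditions and observed that it may be reached only in a ``chattering'' limit. Nonexistence and chattering were studied further by \citet{SSZ} for regime-switching diffusions and by \citet{ALO} for several species. \citet{SZ} restored existence by admitting measure-valued, or relaxed, policies. With $\psi$ denoting the increasing fundamental solution, they assume that there is a level $b^*$ such that
\begin{enumerate}
\item[(i)] $f/\psi'$ is maximal at $b^*$;
\item[(ii)] $f/\psi'$ is nonincreasing on $[b^*,\infty)$;
\item[(iii)] $f$ is continuously differentiable on $(b^*,\infty)$.
\end{enumerate}
For $x_0\le b^*$, reflection at $b^*$ is an optimal strict policy. For $x_0>b^*$, their optimal policy first harvests Lebesgue measure on $[b^*,x_0]$ in zero time, and it is not strict.

Related work concerns the value and the optimality of barriers. \citet{Mat} describes the solution below the largest maximizer of $f/\psi'$. \citet{Saa} gives necessary and sufficient conditions for a single barrier to be optimal when the price is constant. \citet{GT} give singular control problems which a single barrier does not solve. When the price is constant, or when a jump is paid the integral of the price as in \citet{JJZ} and \citet{Mat}, the obstacle above disappears. We know of no necessary and sufficient condition for attainment in \eqref{value}.

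The results of \citet{SZ} suggest a dichotomy for strictly decreasing prices: strict policies suffice up to the barrier, and relaxation is needed above it. Our aim is to find the limits of this dichotomy. Under assumption (A) of Section~\ref{sec-main}, we show that either one of (ii) and (iii) is enough for it. Without (ii), it fails as soon as (iii) is weakened to differentiability with a bounded derivative. The reason is that relaxation is forced only by \emph{intervals} in the harvesting set. A nowhere dense set, even one of almost full length, can be crossed by a continuous strict policy which spends no time in it. On such a set, a strict policy performs the Lebesgue-measure harvest for which the relaxed model was designed.

Throughout, $V$ is the supremum over strict policies, and ``relaxation is needed'' means that this supremum is not attained.

\subsection{Formulation of the Strict Model}

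The coefficients $b$ and $\sigma$ are continuous on $(0,\infty)$, and $\sigma>0$. The price $f:[0,\infty)\to[0,\infty)$ is continuous and nonincreasing, with $f(0)>0$. As in \citet{SZ}, weak solutions of \eqref{sde} are allowed. We require that $X\ge0$ and that $X$ does not explode. Both processes are stopped at $\tau=\lim_n\inf\{t\ge0:X(t)\le1/n\}$. Thus
\[
T_n:=n\wedge\inf\{t\ge0:X(t)\notin(1/n,n)\}\ \uparrow\ \tau .
\]
We write $Z^c$ for the continuous part of $Z$ and $\lambda$ for Lebesgue measure. Intervals are understood to have positive length, except when written as $[X(t),X(t-)]$ or $[Y(t),Y(t-)]$.

Let $L^y$ be the semimartingale local time of $X$ at $y>0$. It is defined on each $[0,T_n]$, and we put $L^y(\tau)=\lim_nL^y(T_n)$. We use the Meyer--It\^o and Tanaka formulas and the following facts, which hold because the jumps of $X$ are summable \citep[Chapter IV, Section 7]{Pro}. There is a version for which $y\mapsto L^y(t)$ is right-continuous with left limits, and
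\begin{align}
\int_0^th(X(s))\,\sigma^2(X(s))\,ds&=\int h(y)L^y(t)\,dy\qquad\text{for Borel }h\ge0,\label{occ}\\
L^{y-}(t)-L^y(t)&=2\int_0^tI_{\{X(s)=y\}}\,dZ^c(s)\ \ge0 .\label{ltjump}
\end{align}

\section{Supersolution Formulation and Main Results}\label{sec-main}

Let $Ag=\frac12\sigma^2g''+bg'$, and let $S$ be a scale function, so that $S''=-2bS'/\sigma^2$ and $S'>0$. We assume that $(A-r)u=0$ has positive solutions $\psi$ and $\phi$ on $(0,\infty)$ with $\psi'>0$, $\phi'<0$ and $\psi(0+)=0$. This is the setting of \citet{SZ}. Put $\rho=f/\psi'$. Our basic assumption is
\begin{enumerate}
\item[(A)] $\rho$ attains its supremum $\rho^*$ over $(0,\infty)$, and $\rho(x)\to0$ as $x\to\infty$.
\end{enumerate}
This is condition (i) with a positive barrier, together with a tail condition. Let $\bar b$ be the largest maximizer of $\rho$. It is the level $b^*$ when the maximizer is unique.

If $g$ is locally a difference of convex functions on $(0,\infty)$, define the measure
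\begin{equation}\label{nu}
\nu_g(dx)=\frac{rg(x)-b(x)g'(x)}{\sigma^2(x)}\,dx-\frac12\,g''(dx),
\end{equation}
which is $\sigma^{-2}(r-A)g$ in the sense of distributions. Let $K_g$ be its support in $(0,\infty)$. The class $\cS$ of \emph{supersolutions} consists of those such $g$ which are continuous and nonnegative on $[0,\infty)$ and satisfy
\[
\nu_g\ge0,\qquad g'\ge f\ \text{ a.e.}
\]

\begin{thm}\label{thm-crit}
Assume {\rm(A)}. Then $V$, with $V(0)=0$, is the least element of $\cS$ and is $C^1$ on $(0,\infty)$. The \emph{harvesting set} $K:=K_V$ is unbounded and has no isolated points, $\min K=\bar b$, and $V'=f$ on $K$. Moreover:
\begin{enumerate}
\item[{\rm(a)}] An optimal strict policy from $x_0$ exists if and only if $f$ is constant on every interval contained in $K\cap(0,x_0]$. If $\sigma$ is locally Lipschitz, it can then be chosen adapted to the augmented filtration of $W$.
\item[{\rm(b)}] Suppose that $f$ is strictly decreasing. Let $K_0$ be the set of points of $K$ which are accumulation points of $K$ from the left. Under every optimal strict policy, almost surely, $Z$ is continuous, $X$ spends zero time in $K$, $L^y\equiv L^{y-}\equiv0$ for all $y\in K_0$, and
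\begin{equation}\label{third}
\int_0^tI_{K_0}(X(s))\,dZ(s)=\lambda\big(K\cap(0,x_0]\big)-\lambda\big(K\cap(0,X(t)]\big),\qquad t<\tau .
\end{equation}
\end{enumerate}
\end{thm}

The part of the harvest in \eqref{third} is continuous, and it is singular with respect to $dt$ and to every local time of $X$. Corollary~\ref{cor} shows that it can be nonzero.

For a strictly decreasing price, Theorem~\ref{thm-crit}(a) says that an optimal strict policy exists exactly when $x_0\le\hat b$, where
\[
\hat b:=\inf(\operatorname{int}K)\in[\bar b,\infty].
\]
The dichotomy of the introduction is the statement $\hat b=\bar b$. Some of our results on $\hat b$ use the condition
\begin{enumerate}
\item[(B)] there is $x^*\in(0,\infty)$ such that $\psi''<0$ on $(0,x^*)$ and $\psi''>0$ on $(x^*,\infty)$.
\end{enumerate}
The level $x^*$ minimizes $\psi'$, so it is the barrier associated with a constant price.

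\begin{thm}\label{thm-thr}
Assume {\rm(A)} and let $f$ be strictly decreasing.
\begin{enumerate}
\item[{\rm(a)}] If $\rho$ is nonincreasing on $[\bar b,\infty)$, or if $f$ is $C^1$ on $(\bar b,\infty)$, then $K$ is the closure of its interior and $\hat b=\bar b$.
\item[{\rm(b)}] If $f'=0$ a.e.\ and $\psi''(\bar b)<0$, then
\[
\hat b\ \ge\ b_1:=\inf\{x>\bar b:\ b(x)f(x)\le r\rho^*\psi(x)\}\ >\ \bar b,
\]
and $\lambda(K\cap[\bar b,b_1))=0$.
\item[{\rm(c)}] If {\rm(B)} holds, then either $\bar b=\hat b=x^*$ or $\bar b\le\hat b<x^*$.
\end{enumerate}
\end{thm}

The next theorem identifies the harvesting sets which occur below $x^*$ in three regularity classes of prices.

\begin{thm}\label{thm-real}
Let $b,\sigma\in C^\infty(0,\infty)$ and assume {\rm(B)}. Let $P\subset(0,x^*)$ be a nonempty compact set without isolated points. Then there is a continuous, strictly decreasing price which satisfies {\rm(A)} and for which
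\[
K\cap(0,\max P]=P .
\]
Furthermore:
\begin{enumerate}
\item[{\rm(a)}] Such a price can be chosen everywhere differentiable with bounded derivative if and only if every open interval which meets $P$ meets it in positive Lebesgue measure.
\item[{\rm(b)}] Such a price can be chosen $C^1$ if and only if $P$ is the closure of its interior. In that case it can be chosen $C^\infty$.
\end{enumerate}
\end{thm}

\begin{cor}\label{cor}
Let $b,\sigma\in C^\infty(0,\infty)$ and assume {\rm(B)}.
\begin{enumerate}
\item[{\rm(a)}] Let $0<\alpha<\beta<x^*$ and $0<\e<1$. There is a strictly decreasing, everywhere differentiable price with bounded derivative which satisfies {\rm(A)} and has $\bar b=\alpha$ and $\hat b=\beta$. From $x_0=\beta$, every optimal strict policy reaches $\alpha$ almost surely, and by that time the harvest \eqref{third} is at least $(1-\e)(\beta-\alpha)$.
\item[{\rm(b)}] Suppose also that $\psi'(0+)=\psi'(\infty)=\infty$. Let $\mathcal F$ be the space of continuous nonincreasing $f:[0,\infty)\to[0,1]$, with the topology of locally uniform convergence. For all $f$ in a dense $G_\delta$ subset of $\mathcal F$, the price is strictly decreasing, {\rm(A)} holds, and $\bar b<\hat b<x^*$.
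\end{enumerate}
\end{cor}

Thus every pair $\bar b<\hat b$ permitted by Theorem~\ref{thm-thr}(c) occurs.

All the hypotheses of Corollary~\ref{cor} hold for the logistic model of \citet{AS}, in which $b(x)=\mu x(1-x/\kappa)$ and $\sigma(x)=\sigma_0x$, provided $\mu>r$. Indeed, the formula in \citet[Example 3.3]{ALO} gives $\psi(x)=\sum_{k\ge0}a_kx^{p+k}$ with all $a_k>0$. Here $p$ is the positive root of $\frac12\sigma_0^2p(p-1)+\mu p=r$, and $\mu>r$ gives $p<1$. Hence $\psi'(0+)=\psi'(\infty)=\infty$. The power series $x^{2-p}\psi''(x)$ has a negative constant term and all its other coefficients are positive, which gives (B).

The description of $V$ as a least supersolution is of a standard type. We derive it from the concavity transformation used for optimal stopping by \citet{DK} and for singular control by \citet{BE}. The nonexistence half of Theorem~\ref{thm-crit}(a) rests on the loss caused by a jump, as in \citet{Alv} and \citet{SSZ}. The existence half uses a process which can pass each point of a given compact set only downward. Such one-way points are the shunts of \citet{IM}. We construct the process directly because we need the control which produces it.

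\section{The Proof of Theorem \ref{thm-crit}}

We first construct the policies and identify the value. We then treat the two cases of the criterion separately.

\subsection{Ratchet Policies}

The following lemma replaces reflection at a single barrier.

\begin{lem}\label{lem-ratchet}
Let $C\subset(0,\infty)$ be nonempty and compact, and let $0<x_0\le\max C$. There is a strict policy, with no jump at $\tau$, which almost surely has the following properties on $[0,\tau)$.
\begin{enumerate}
\item[{\rm(R1)}] $X\le\max C$, and there are no times $s<t$ and level $k\in C$ with $X(s)<k<X(t)$.
\item[{\rm(R2)}] If $[X(t),X(t-)]\not\subset C$, then $Z$ does not jump at $t$ and is constant near $t$.
\item[{\rm(R3)}] For each fixed $y\in C$, $L^y\equiv0$.
\end{enumerate}
If $\sigma$ is locally Lipschitz, the policy can be chosen adapted to the augmented filtration of $W$.
\end{lem}

We call this the \emph{ratchet policy} on $C$. By (R2), it harvests only when $X\in C$ and jumps only across intervals contained in $C$. In particular, it is continuous when $C$ is nowhere dense.

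\begin{proof}
In Steps 1 and 2 we fix a bounded Lipschitz function $\gamma:\rr\to(0,\infty)$, a nonempty compact set $F\subset\rr$ and a point $y_0\le\max F$. We construct a solution of
\begin{equation}\label{natural}
Y(t)=y_0+\int_0^t\gamma(Y(s))\,dW(s)-\Lambda(t),
\end{equation}
with $\Lambda$ nondecreasing, such that $(Y,\Lambda)$ satisfies (R1) and (R2) for $F$.

\medskip\noindent{\em Step 1.}
Choose increasing finite sets $F_n\subset F$ which contain $\min F$ and $\max F$ and whose union is dense in $F$. Define a solution $(Y_n,\Lambda_n)$ of \eqref{natural} as follows. Reflect downward at the smallest point of $F_n\cap[y_0,\infty)$ until the next lower point of $F_n$ is hit. Then reflect downward at that point, and so on. The lowest barrier is kept forever. Each piece is a strong solution of a reflected equation \citep{LS}. The pair $(Y_n,\Lambda_n)$ is continuous, $\Lambda_n$ increases only when $Y_n$ is at its current barrier, and
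\begin{equation}\label{oneway}
Y_n(s)\le k,\quad k\in F_n\quad\Longrightarrow\quad Y_n(t)\le k\ \text{ for all }t\ge s .
\end{equation}

We claim that $Y_{n+1}\le Y_n$. Suppose this holds at the time when $Y_n$ adopts a barrier $k$, as it does at time $0$. By \eqref{oneway}, $Y_{n+1}\le k$ from then on. While the barrier $k$ is in force, $\Lambda_n$ therefore does not increase on $\{Y_{n+1}>Y_n\}$. It\^o's formula for $((Y_{n+1}-Y_n)^+)^2$ and Gronwall's lemma give $Y_{n+1}\le Y_n$ until the next barrier is adopted. The claim follows by induction.

The same comparison bounds every $Y_n$ from below by the solution which starts at $y_0\wedge\min F$ and is reflected downward at $\min F$. Hence $Y_n$ decreases to a finite limit $Y_\infty$.

\medskip\noindent{\em Step 2.}
Put $M_n=y_0+\int_0^\cdot\gamma(Y_n)\,dW$ and $M=y_0+\int_0^\cdot\gamma(Y_\infty)\,dW$. After passing to a subsequence, $M_n\to M$ locally uniformly, almost surely. So $\Lambda_n$ converges pointwise to the nondecreasing process $\Lambda_\infty=M-Y_\infty$. Set $\Lambda(t)=\Lambda_\infty(t+)$ and $Y=M-\Lambda$. Since $Y=Y_\infty$ except at countably many times, \eqref{natural} holds.

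Clearly $Y\le\max F$. Suppose that $Y(s)<k<Y(t)$ with $s<t$ and $k\in F$. These inequalities persist if we move $k$ to a nearby point of $\bigcup_nF_n$, increase $s$ and $t$ slightly, and replace $Y$ by $Y_n$ with $n$ large. This contradicts \eqref{oneway} and proves (R1).

For (R2), extend $M_n$ and $M$ by $y_0$, and $\Lambda_n$ and $\Lambda_\infty$ by $0$, to negative times. Let $z\in[Y(t),Y(t-)]\setminus F$ and put $\e=\frac12\operatorname{dist}(z,F)$. Choose $t_1<t<t_2$ so that $|M_n(u)-M(t)|<\e$ on $[t_1,t_2]$ for all large $n$. The number $\ell=M(t)-z$ satisfies $\Lambda_\infty(t_1)\le\ell\le\Lambda_\infty(t_2)$.

If $u\in[t_1,t_2]$ and $|\Lambda_n(u)-\ell|<\e$, then $|Y_n(u)-z|<2\e$. Hence $Y_n(u)\notin F$, and $\Lambda_n$ is constant near $u$. For large $n$ such a $u$ exists, because $\Lambda_n$ is continuous and nondecreasing, $\Lambda_n(t_1)<\ell+\e$ and $\Lambda_n(t_2)>\ell-\e$. The level set of $\Lambda_n$ through $u$ is then both open and closed in $[t_1,t_2]$. So $\Lambda_n$ is constant on $[t_1,t_2]$, and the same is true of $\Lambda_\infty$. This proves (R2).

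\medskip\noindent{\em Step 3.}
Take $F=S(C)$ and $y_0=S(x_0)$. Let $\gamma=(S'\sigma)\circ S^{-1}$ on $[y_0\wedge\min F,\max F]$, extended continuously by constants. If $\sigma$ is locally Lipschitz, Steps 1 and 2 apply to $\gamma$. Otherwise we apply them with coefficient $1$ and change time by the inverse of $\int_0^\cdot\gamma^{-2}(Y(u))\,du$, as in \citet[Section 5.5]{KS}. This gives a weak solution of \eqref{natural} and preserves (R1) and (R2).

Stop $Y$ at the first time that $Y\le\min F$. By (R2), its value is then $y_0\wedge\min F$. Up to this time, It\^o's formula shows that $X=S^{-1}(Y)$ solves \eqref{sde} with $dZ^c=d\Lambda^c/S'(X)$ and $\Delta Z=-\Delta X$. Afterwards, continue with the diffusion reflected downward at $\min C$ until extinction. This continuation is also a strong solution when $\sigma$ is locally Lipschitz, as one sees in the scale $S$. The resulting policy satisfies (R1) and (R2).

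\medskip\noindent{\em Step 4.}
Fix $y\in C$ and $n$, and let $T=T_n\wedge\inf\{t:X(t)<y\}$. No time is spent below $y$ before $T$, so \eqref{occ} gives $L^{y-}(T)=0$. By \eqref{ltjump}, $L^y(T)=0$. By (R1), no time is spent above $y$ between $T$ and $T_n$. Hence \eqref{occ} and right-continuity in the level give $L^y(T_n)=L^y(T)=0$. This proves (R3).
\end{proof}

\subsection{Identification of the Value}

The next lemma lists the three ways in which a policy can lose revenue.

\begin{lem}\label{lem-loss}
Let $g\in\cS$ be $C^1$ on $(0,\infty)$ with $g(0)=0$. For a strict policy put
\begin{align*}
R_1&=\int_0^\tau e^{-rs}(g'-f)(X(s))\,dZ^c(s),\\
R_2&=\sum_{0\le s\le\tau}e^{-rs}\int_{X(s)}^{X(s-)}\big(g'(y)-f(X(s-))\big)\,dy,\\
R_3&=\int\left(\int_0^\tau e^{-rs}\,dL^y(s)\right)\nu_g(dy).
\end{align*}
Then $R_1,R_2,R_3\ge0$ and
\begin{equation}\label{loss}
J(x_0,Z)+\ex[R_1+R_2+R_3]\le g(x_0).
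\end{equation}
Equality holds if $X$ is bounded by a constant.
\end{lem}

\begin{proof}
The integrands are nonnegative because $g'\ge f$ and $f$ is nonincreasing. On $[0,T_n]$, the Meyer--It\^o formula together with \eqref{nu} and \eqref{occ} gives
\[
dg(X)=rg(X)\,dt+(\sigma g')(X)\,dW-g'(X)\,dZ^c+\big(g(X(t))-g(X(t-))\big)-\int dL^y\,\nu_g(dy).
\]
A possible jump to $0$ at $T_n$ is covered, since it contributes the same amount to both sides. The stochastic integrand is bounded before $T_n$. Discounting and taking expectations yields
\[
g(x_0)=\ex\big[e^{-rT_n}g(X(T_n))\big]+\ex\left[\int_{[0,T_n]}e^{-rs}f(X(s-))\,dZ(s)\right]+\ex\big[R_1^n+R_2^n+R_3^n\big],
\]
where $R_i^n$ is $R_i$ with $T_n$ in place of $\tau$. Monotone convergence gives \eqref{loss}. If $X\le c$ and $n>c$, the first term on the right is at most $e^{-rn}g(c)+g(1/n)$, which tends to $0$.
\end{proof}

\begin{prop}\label{prop-verif}
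Let $g$ be as in Lemma~\ref{lem-loss}. Suppose that $K_g$ is bounded away from $0$ and that $g'=f$ on $K_g$. If $c\in K_g$, then $V=g$ on $(0,c]$.
\end{prop}

\begin{proof}
Lemma~\ref{lem-loss} gives $V\le g$. Fix $x_0\le c$ and $\delta>0$, and use the ratchet policy on
\[
C=\big(\partial K_g\cup(K_g\cap\delta\mathbb Z)\cup\{c\}\big)\cap(0,c].
\]
This is a nowhere dense compact subset of $K_g$. Thus $X\le c$ and $R_1=R_2=0$. By (R3), only levels $y\in(K_g\cap(0,c))\setminus C$ contribute to $\ex[R_3]$.

Let $(a,a')$ be the component of $(0,c)\setminus C$ which contains such a level $y$. It contains no boundary point of $K_g$, so it lies in $K_g$. Therefore $a\in C$ and $a'-a\le\delta$. Put $\pi(x)=(x-a)^+-(x-y)^+$. Tanaka's formula gives
\[
\pi(X(T_n))-\pi(x_0)=\int_0^{T_n}I_{(a,y]}(X(s))\,dX(s)+\tfrac12L^a(T_n)-\tfrac12L^y(T_n).
\]
Here $L^a\equiv0$, and $Z$ does not increase while $X\in(a,y]$. Let $m$ be the maximum of $|b|/\sigma^2$ on $[\min K_g,c]$. Taking expectations and using \eqref{occ}, we obtain
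\[
\ex[L^y(T_n)]\le2\delta+2m\int_a^y\ex[L^u(T_n)]\,du,\qquad a<y<a'.
\]
The integral is finite by \eqref{occ}, so Gronwall's lemma gives $\ex[L^y(\tau)]\le2\delta e^{2m\delta}$. Equality in \eqref{loss} now shows that
\[
J(x_0,Z)\ge g(x_0)-2\delta e^{2m\delta}\,\nu_g((0,c]).
\]
Let $\delta\to0$.
\end{proof}

We record some identities for repeated use. Suppose that $g$ is $C^1$ on $(0,\infty)$, that $\nu_g\ge0$, and that $g$ is a multiple of $\psi$ near $0$. Put $D=g\psi'-g'\psi$ and $q=g'/\psi'$. From \eqref{nu} we have $d(D/S')=2(\psi/S')\,d\nu_g$, and therefore
\begin{equation}\label{wronsk}
D(x)=2S'(x)\int_{(0,x]}\frac{\psi}{S'}\,d\nu_g\ge0,\qquad D(x)>0\ \text{ for }x>\inf K_g .
\end{equation}
Direct calculation gives
\begin{align}
\Big(\frac g\psi\Big)'&=-\frac{D}{\psi^2},\qquad q=\frac g\psi-\frac{D}{\psi\psi'},\label{id1}\\
q'&=\frac{2rD}{(\sigma\psi')^2}\quad\text{outside }K_g,\label{id2}\\
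rg-bg'&=\frac{rD}{\psi'}+\frac12\,q\,\sigma^2\psi''.\label{id3}
\end{align}

\begin{prop}\label{prop-least}
Assume {\rm(A)}. Then $V$ and $K$ have the properties listed before part {\rm(a)} of Theorem~\ref{thm-crit}. In addition, $\nu_V$ has no atoms, and $V\le\rho^*\psi$ with equality on $(0,\bar b]$.
\end{prop}

\begin{proof}
Let $U$ be the pointwise infimum of $\cS$. Since $\rho^*\psi\in\cS$, we have $0\le U\le\rho^*\psi$.

\medskip\noindent{\em Step 1.}
We show that $U\in\cS$. Put $\xi=\psi/\phi$, so that $\xi'>0$ and $\xi(0+)=0$. If $g=\phi\cdot(G\circ\xi)$, then $\nu_g=-\frac12\phi\,\xi'\,d(G'\circ\xi)$. Hence $\nu_g\ge0$ if and only if $G$ is concave. Concavity of $G$ and monotonicity of $g-\int_0^\cdot f$ are both preserved by infima. Also $U(0+)=U(0)=0$. Thus $U\in\cS$, and $U'(x-)\ge U'(x+)\ge f(x)$ for all $x>0$. From now on, $G$ is the concave function which corresponds to $U$.

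\medskip\noindent{\em Step 2.}
Suppose that $U'(x-)>f(x)$. Replace $G$ by its chord on $[\xi(x-\e),\xi(x+\e)]$. The new function $U_\e$ satisfies $0\le U_\e\le U$ and $\nu_{U_\e}\ge0$. On $[x-\e,x+\e]$ it is a combination of $\psi$ and $\phi$ whose coefficients stay bounded as $\e\to0$. By the mean value theorem, its derivative there is within $O(\e)$ of
\[
\frac{U(x+\e)-U(x-\e)}{2\e}\ \longrightarrow\ \frac{U'(x-)+U'(x+)}2>f(x).
\]
So $U_\e\in\cS$ for small $\e$, and minimality gives $U_\e=U$. Thus $(A-r)U=0$ near $x$.

At every other point, $U'(x-)=U'(x+)=f(x)$. It follows that $U$ is $C^1$ and that $U'=f$ on $K_U$. In particular, $\nu_U$ has no atoms and $K_U$ has no isolated points.

\medskip\noindent{\em Step 3.}
Since $G$ is concave and nonnegative, $U/\psi=G(\xi)/\xi$ is nonincreasing. Hence $U'/\psi'\le U/\psi$. For $x\le\bar b$ we get
\[
\frac{U(x)}{\psi(x)}\ge\frac{U(\bar b)}{\psi(\bar b)}\ge\frac{U'(\bar b)}{\psi'(\bar b)}\ge\rho^* .
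\]
So $U=\rho^*\psi$ on $(0,\bar b]$, and $K_U\subset[\bar b,\infty)$.

\medskip\noindent{\em Step 4.}
Suppose that $K_U\subset(0,c)$ for some $c$. By \eqref{wronsk} and \eqref{id2}, $U'/\psi'$ is nondecreasing on $[c,\infty)$. It is not identically zero there, since a positive constant does not solve $(A-r)u=0$. As $\rho\to0$, there is $c'$ such that $U'>2f$ on $[c',\infty)$. The function $\frac12\big(U+\min\{U,U(c')\}\big)$ then belongs to $\cS$, because the condition $\nu_g\ge0$ holds for positive constants and is preserved by minima. It is smaller than $U$ on $(c',\infty)$, a contradiction. Hence $K_U$ is unbounded.

The solution $U=\rho^*\psi$ extends up to $\min K_U$, where $U'=f$. So $\min K_U$ maximizes $\rho$ and must equal $\bar b$. Finally, Proposition~\ref{prop-verif} gives $V=U$ on $(0,\infty)$.
\end{proof}

In the rest of this section, $\nu=\nu_V$ and Lemma~\ref{lem-loss} is applied with $g=V$.

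\subsection{Case 1: $f$ Is Constant on Every Interval in $K\cap(0,x_0]$}

\begin{prop}\label{prop-exist}
In this case, let $c=\min(K\cap[x_0,\infty))$. The ratchet policy on $C=K\cap(0,c]$ is optimal.
\end{prop}

\begin{proof}
Since $X\le c$, equality holds in \eqref{loss}. By (R2), harvesting takes place only in $K$, where $V'=f$. So $R_1=0$.

We have $C=(K\cap(0,x_0])\cup\{c\}$, so every jump crosses an interval contained in $K\cap(0,x_0]$. On that interval $V'=f$ is constant. So $R_2=0$.

Finally, $L^y\equiv0$ for $y\in C$ by (R3), and for $y>c$ because $X\le c$. Fubini's theorem gives $\ex[R_3]=0$.
\end{proof}

\subsection{Case 2: $f$ Is Not Constant on Some Interval in $K\cap(0,x_0]$}

We begin with a property of optimal policies which holds in both cases.

\begin{lem}\label{lem-zero}
Under an optimal strict policy, almost surely, $R_2=0$, $L^y\equiv0$ for all $y\in K$, and $L^{y-}\equiv0$ for all $y\in K_0$. Moreover, $X$ spends zero time in $K$.
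\end{lem}

\begin{proof}
By \eqref{loss}, $R_2=R_3=0$ almost surely. Thus $L^y\equiv0$ for $\nu$-almost every $y$, and every open interval which meets $K$ contains such a level. Taking one-sided limits, we get $L^{y-}\equiv0$ on $K_0$, and $L^y\equiv0$ at every accumulation point of $K$ from the right.

The remaining points of $K$ are countably many. They belong to $K_0$, since $K$ has no isolated points, so \eqref{ltjump} gives $L^y\equiv0$ there too. The last assertion follows from \eqref{occ}.
\end{proof}

\begin{prop}\label{prop-nonexist}
Suppose that $[\alpha,\beta]\subset K\cap(0,x_0]$ and $f(\alpha)>f(\beta)$. Then no strict policy is optimal from $x_0$.
\end{prop}

\begin{proof}
Suppose that $Z$ is optimal, and let $T=\inf\{t\ge0:X(t)<\beta\}$. If $T=\infty$ almost surely, then $T_n\uparrow\infty$. As $\phi$ is decreasing, It\^o's formula gives
\[
\phi(x_0)\le\ex\big[e^{-rT_n}\phi(X(T_n))\big]\le\phi(\beta)\,\ex\big[e^{-rT_n}\big]\to0,
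\]
which is false. So $T<\infty$ with positive probability.

By Lemma~\ref{lem-zero}, $X$ spends zero time in $(\alpha,\beta)$. Being right-continuous, it never enters this interval. On $\{T<\infty\}$ we therefore have $X(T-)\ge\beta$ and $X(T)\le\alpha$. Hence
\[
R_2\ge e^{-rT}\int_\alpha^\beta\big(f(y)-f(\beta)\big)\,dy>0,
\]
contrary to Lemma~\ref{lem-zero}.
\end{proof}

Propositions~\ref{prop-least}, \ref{prop-exist} and \ref{prop-nonexist} prove everything in Theorem~\ref{thm-crit} except part (b).

\begin{proof}[Proof of Theorem~\ref{thm-crit}{\rm(b)}]
When $f$ is strictly decreasing, any jump makes $R_2$ positive. So $Z$ is continuous. In view of Lemma~\ref{lem-zero}, only \eqref{third} remains.

Let $(a_j,c_j)$ be the components of $(0,\infty)\setminus K$. All of them are bounded. Put $\pi_j(x)=(x-a_j)^+-(x-c_j)^+$. Each endpoint is either $0$ or a point of $K$, so the local time terms in Tanaka's formula vanish on $[0,T_n]$. Thus
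\[
\pi_j(X(t))-\pi_j(x_0)=\int_0^tI_{(a_j,c_j]}(X(s))\,dX(s).
\]
The sets $(a_j,c_j]$ partition $(0,\infty)\setminus K_0$, and $\sum_j\pi_j(x)=x-\lambda(K\cap(0,x])$. Sum over $j$, using dominated convergence for stochastic integrals, and subtract the result from $X(t)-x_0$. This gives
\[
\lambda\big(K\cap(0,X(t)]\big)-\lambda\big(K\cap(0,x_0]\big)=\int_0^tI_{K_0}(X(s))\,dX(s).
\]
Since $X$ spends zero time in $K$, the $ds$ and $dW$ parts of the last integral vanish. What is left is \eqref{third}.
\end{proof}

\section{The Proofs of Theorems \ref{thm-thr} and \ref{thm-real}}

\subsection{The Position of $\hat b$}

Let $v=V'-f\ge0$ and $H=\{v=0\}$, so that $K\subset H$. The function $v$ is continuous and locally of bounded variation. By the chain rule,
\[
d\big(n^{-1}\arctan(nv)\big)=(1+n^2v^2)^{-1}\,dv .
\]
Integrating over a compact interval and letting $n\to\infty$ shows that $I_H\,dv=0$. Since $\nu=\nu_V$ is carried by $H$, the definition \eqref{nu} splits into
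\begin{align}
\nu&=I_H\left(\frac{rV-bV'}{\sigma^2}\,dx-\frac12\,df\right),\label{onH}\\
dv&=\frac{2(rV-bV')}{\sigma^2}\,dx-df\qquad\text{outside }H.\label{offH}
\end{align}

\begin{proof}[Proof of Theorem~\ref{thm-thr}]
(a) Let $\rho$ be nonincreasing on $[\bar b,\infty)$. Suppose that $(a,c)$ is a component of $[\bar b,\infty)\setminus K$. By \eqref{wronsk} and \eqref{id2}, $V'/\psi'$ is strictly increasing on it. At both endpoints $V'/\psi'=\rho$, so $\rho(a)<\rho(c)$, a contradiction. Hence $K=[\bar b,\infty)$.

Now let $f$ be $C^1$ on $(\bar b,\infty)$. On this interval $h=rV-bV'-\frac12\sigma^2f'$ is continuous. By \eqref{onH}, and since $\nu$ has no atom at $\bar b$, the measure $\nu$ is carried by $\{x\in H:x>\bar b,\ h(x)>0\}$.

Let $x$ belong to this set, and choose $\e<x-\bar b$ with $h>0$ on $[x-\e,x]$. By \eqref{offH}, $v'=2h/\sigma^2>0$ wherever $v>0$ in this interval. If $v$ were positive at some point of the interval, it could not return to $0$ at $x$. So $[x-\e,x]\subset H$, and \eqref{onH} gives $[x-\e,x]\subset K$. Thus $K$ is the closure of its interior, and $\hat b=\min K=\bar b$.

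\medskip
(b) At $\bar b$ we have
\[
bf-r\rho^*\psi=\rho^*(b\psi'-r\psi)=-\tfrac12\rho^*\sigma^2\psi''>0,
\]
so $b_1>\bar b$. Since $f'=0$ a.e., \eqref{onH} shows that the absolutely continuous part of $\nu$ has density $I_H(rV-bf)/\sigma^2$. On $[\bar b,b_1)$ we have $rV\le r\rho^*\psi<bf$. As $\nu\ge0$, it follows that $\lambda(H\cap[\bar b,b_1))=0$. Hence $K\cap[\bar b,b_1)$ is a null set and $\hat b\ge b_1$.

\medskip
(c) The function $\rho$ is strictly decreasing on $[x^*,\infty)$, so $\bar b\le x^*$. By \eqref{wronsk} and \eqref{id3}, $rV-bV'>0$ at every $x$ with $x\ge x^*$ and $x>\bar b$. Hence $rV-bV'>0$ on some interval $(c,\infty)$. We may take $c=x^*$ if $\bar b=x^*$, and by continuity $c<x^*$ if $\bar b<x^*$.

If $v(y)>0$ for some $y>c$, then \eqref{offH} keeps $v$ positive on $[y,\infty)$. This is impossible because $K$ is unbounded. So $(c,\infty)\subset H$, and \eqref{onH} gives $(c,\infty)\subset K$. Therefore $\hat b\le c$.
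\end{proof}

\subsection{Construction of the Examples}

We choose the measure $\nu$ first, then the value, and the price last.

\begin{proof}[Proof of Theorem~\ref{thm-real}]
{\em Step 1.}
Let $\nu_0$ be a finite measure without atoms whose support is $P$. For $\e>0$ put
\[
g(x)=\psi(x)-2\e\int_{(0,x]}\frac{\psi(x)\phi(y)-\phi(x)\psi(y)}{\psi'(y)\phi(y)-\phi'(y)\psi(y)}\,\nu_0(dy).
\]
By variation of constants, $g$ is $C^1$, $\nu_g=\e\nu_0$, and $g=\psi$ on $(0,\min P]$. Outside $P$ the function $g$ is $C^\infty$. By \eqref{wronsk} and \eqref{id1},
\begin{equation}\label{qless}
g'<\psi'\quad\text{on }(\min P,\infty).
\end{equation}

Fix $a$ and $c$ with $0<a<\min P$ and $\max P<c<x^*$. On $[a,c]$ we have $(r\psi-b\psi')/\sigma^2=\psi''/2<0$. We may therefore fix $\e>0$ and $m>0$ so small that, on $[a,c]$,
\[
g'>0,\qquad\frac{rg-bg'}{\sigma^2}\le-m .
\]
By \eqref{nu}, $g''(dx)\le-2m\,dx$ there. On $(0,a]$ we have $g'\ge g'(a)$. On $[c,\infty)$ the ratio $g'/\psi'$ is nondecreasing by \eqref{id2}, and $\psi'\ge\psi'(x^*)$. So $g'$ is bounded below by a positive constant on $(0,\infty)$.

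\medskip\noindent{\em Step 2.}
Choose a $C^\infty$ function $\eta\ge0$ whose zero set is exactly $P$. Scale it so that $|\eta'|\le m$ and $\eta<g'$ on $[a,c]$, and define
\begin{equation}\label{price}
f=g'-\eta\quad\text{on }[a,c].
\end{equation}
Then $f$ is positive and strictly decreasing. Near $a$ and near $c$ it is smooth, has negative derivative, and is strictly smaller than $g'$.

Extend $f$ to a strictly decreasing function on $[0,\infty)$ which is smooth outside $P$, has bounded derivative outside $[a,c]$, tends to $0$ at infinity, and satisfies $f<g'$ on $(0,\infty)\setminus P$. To do so, keep $f$ below $g'(a)$ to the left of $a$, and let it fall below $\inf g'$ just to the right of $c$.

Now $\rho\le1$ and $\rho(\min P)=1$ by \eqref{qless} and \eqref{price}. Also $\rho\to0$ at infinity, so (A) holds. Moreover $g\in\cS$, and $g'=f$ on $K_g=P$. Proposition~\ref{prop-verif} gives $V=g$ on $(0,\max P]$. Thus $K$ and $P$ agree on $(0,\max P)$. Since $\max P$ is not isolated in $P$, we obtain $K\cap(0,\max P]=P$.

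\medskip\noindent{\em Step 3.}
We prove that the conditions in (a) and (b) are necessary. A price with bounded derivative is Lipschitz. Then $\nu$ is absolutely continuous by \eqref{onH}, so every open interval which meets $K$ meets it in positive measure. For a $C^1$ price, $K$ is the closure of its interior by Theorem~\ref{thm-thr}(a). Both properties pass from $K$ to $P$, because the two sets agree on $(0,\max P)$ and $\max P$ is not isolated in $P$.

\medskip\noindent{\em Step 4.}
For sufficiency we take $\nu_0=\theta(x)\,dx$ in Step 1, so that
\begin{equation}\label{gprime}
g'(x)=g'(a)+2\int_a^x\left(\frac{rg-bg'}{\sigma^2}-\e\theta\right)dy .
\end{equation}
In case (b), choose $\theta\ge0$ of class $C^\infty$ with $\{\theta>0\}=\operatorname{int}P$. Then $g$ and $f$ are $C^\infty$.

In case (a) we use the following lemma of \citet{Zah}; see also \citet[Chapter II]{Bru}. If an $F_\sigma$ set $E\subset\rr$ has Lebesgue density $1$ at each of its points, then there is an approximately continuous function $\theta$ with $0<\theta\le1$ on $E$ and $\theta=0$ outside $E$.

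Let $E$ be an $F_\sigma$ set of density points of $P$ with $\lambda(P\setminus E)=0$, and take the corresponding $\theta$. The hypothesis on $P$ makes the support of $\theta(x)\,dx$ equal to $P$. A bounded approximately continuous function is the derivative of its indefinite integral at every point. By \eqref{price} and \eqref{gprime}, $f$ is everywhere differentiable with bounded derivative.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
(a) Let $P_0\subset[\alpha,\beta]$ be a symmetric Cantor set which contains $\alpha$ and $\beta$ and has measure at least $(1-\e)(\beta-\alpha)$. Every open interval which meets $P_0$ meets it in positive measure. Choose $\beta'\in(\beta,x^*)$ and apply Theorem~\ref{thm-real}(a) to $P=P_0\cup[\beta,\beta']$. Then $\bar b=\min K=\alpha$ and $\hat b=\beta$.

Consider an optimal strict policy from $x_0=\beta$. The right side of \eqref{third} is nonnegative and $[\beta,\beta']\subset K$, so $X\le\beta$. Let $T$ be the hitting time of $\alpha$. Since $A\phi=r\phi$, It\^o's formula gives
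\[
\phi(\alpha)\ge\ex[\phi(X(T\wedge t))]\ge\phi(\beta)+r\phi(\beta)\,\ex[T\wedge t].
\]
So $T<\infty$ almost surely. At time $T$, the harvest \eqref{third} equals $\lambda(P_0)$.

\medskip
(b) The space $\mathcal F$ is completely metrizable. Consider the following countably many open sets.
\begin{enumerate}
\item[1.] For rationals $0\le u<u'$, the set of $f$ with $f(u)>f(u')$.
\item[2.] The set of $f$ with $\rho(x)>\rho(x^*)$ for some $x\in(0,x^*)$.
\item[3.] For positive integers $N$ and $k$, the set of $f$ for which there are finitely many disjoint intervals $[u_i,u_i']\subset[0,N]$, of total length less than $1/k$, with
\[
\sum_i\big(f(u_i)-f(u_i')\big)>f(0)-f(N)-1/k .
\]
\end{enumerate}
For any $f\in\mathcal F$ and $0<\delta<1$, the function $(1-\delta)f(x)+\delta e^{-x}$ belongs to the sets of types 1 and 2. For type 2 this uses $\psi''(x^*)=0$. So these sets are dense. The sets of type 3 are dense because $f$ can be approximated by continuous staircase functions with very short sloping parts. This last point is the theorem of \citet{Zam} that most monotone functions are singular.

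By Baire's theorem, the intersection of all these sets is a dense $G_\delta$. Let $f$ belong to it. By type 1, $f$ is strictly decreasing and hence positive. Then $\rho$ is positive and tends to $0$ at both ends of $(0,\infty)$, so (A) holds. By type 2, and since $\rho$ decreases on $[x^*,\infty)$, we have $\bar b<x^*$. Thus $\psi''(\bar b)<0$.

By type 3, for every $N$ and $k$ the integral of $|f'|$ over $[0,N]$, with a set of measure less than $1/k$ removed, is less than $1/k$. So $f'=0$ a.e. Parts (b) and (c) of Theorem~\ref{thm-thr} now give $\bar b<\hat b<x^*$.
\end{proof}

\end{document}
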